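\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\df}{:=}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vi}{\overline{\varphi}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator*{\osc}{osc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Rates for the Relative Value Iteration]
{Rates of Convergence of the Relative Value Iteration for
Stochastic Differential Games}
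\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain rates of convergence for the relative value iteration of zero-sum
ergodic stochastic differential games in $\mathbb{R}^d$.
The noise is nondegenerate, and both players may control the drift and the
diffusion matrix.
Uniform geometric ergodicity is replaced by a Lyapunov condition relative to a
solution of the Isaacs equation, which lets a player destabilize the state
provided that she pays for doing so.
For initial errors dominated by the Lyapunov function, and for a natural class
of solutions, we bound the error by an explicit function of time.
For uniformly stable games, with suitable growth of the payoff and the initial
condition, this gives an exponential rate under a geometric drift condition,
a polynomial rate under a polynomial one, and convergence under uniform
stability alone.
An example shows that the polynomial rate is exact.
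Under further growth conditions we also obtain exponential or polynomial rates
for games in which stability has to be enforced by the minimizing player.
\end{abstract}

\maketitle

\section{Introduction}

The relative value iteration for controlled diffusions is a parabolic equation,
proposed in \cite{AB}, whose large time limit solves the ergodic control problem.
Arapostathis, Borkar and Kumar \cite[Theorem~3.1]{ABK} proved that it converges
for zero-sum games with controlled drift, assuming a geometric Lyapunov
inequality that holds for all pairs of actions.
Their theorem gives no rate.
Here we weaken this hypothesis, let the players control the noise, and
estimate the speed of convergence.

For a single controller, convergence without a rate is proved in \cite{ABK2} for
near-monotone costs and an integrable value function; see also \cite{Open}.
The closest quantitative result is due to Anugu and Pang \cite{AP}.
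They prove an exponential rate for a discrete time implementation of the
iteration, with one controller, uncontrolled noise and uniform geometric
stability, and they leave games for future work.
Exponential rates for semilinear equations with a dissipative drift are obtained
in \cite{HMR,HL}.
For dissipative games with controlled, possibly degenerate noise, the error of the
value iteration is shown in \cite[Theorem~3.2]{LLLZ} to remain bounded in time.

Our method adapts two ideas from the linear theory.
The first is the proof of Harris' theorem by weighted oscillations \cite{HM},
which is also the basis of \cite{AP}.
The second is the use of time dependent concave functions of a Lyapunov function
to obtain subgeometric rates \cite{DFG}; for time inhomogeneous linear problems
see \cite{AFV,Porretta}.
In the uniformly stable case our estimate is a nonlinear counterpart of these
results.
In general, however, our hypothesis need not provide a Lyapunov function for the
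linear equation solved by the error, and we work with barriers of restricted
slope for the Isaacs equation itself.

In Section~2, we state this hypothesis, called (S), and derive it from
conditions on the data.
In Section~3, we prove the main estimate, Theorem~\ref{T3.1}.
Theorem~\ref{T3.2} treats initial errors as large as the Lyapunov function,
under an additional bound on the outward speed of the state.
We then apply these results to uniformly stable games and to games
stabilized by one player.
In Section~4, we show that the polynomial rate given by Theorem~\ref{T3.1} is
attained, and that the additional bound in Theorem~\ref{T3.2} cannot be dropped.

\section{Problem Description}

\subsection{State dynamics}
Player $i$, $i=1,2$, has a compact metric action space $U_i$, and $V_i$ is the
set of probability measures on $U_i$. Put $U\df U_1\times U_2$.
The drift $\Bar b$, the dispersion matrix $\Bar\sigma$ and the running payoff
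$\Bar h$ are continuous functions on $\Rd\times U$, with values in $\Rd$,
$\mathbb{R}^{d\times d}$ and $\mathbb{R}$, respectively.
We write $\jx\df(1+\|x\|^2)^{1/2}$.

\smallskip
\noindent\emph{Assumptions on the Data:}
The following are in force throughout.
\begin{itemize}
\item[(A1)]
$\Bar b$ and $\Bar\sigma$ are locally Lipschitz in $x$, uniformly in $u$, and
$\|\Bar b\|+\|\Bar\sigma\|\le C\jx$.
\item[(A2)]
$\Bar a\df\Bar\sigma\Bar\sigma\transp$ is positive definite at each point of
$\Rd\times U$.
\end{itemize}

Under the pair of actions $u\in U$ the state $X$ has the generator
\[
L^u\psi\df\Bar b(\cdot,u)\cdot\nabla\psi
+\tfrac12\,\mathrm{tr}\bigl(\Bar a(\cdot,u)\nabla^2\psi\bigr)\,.
\]
The averages of $L^u\psi(x)$ and $\Bar h(x,u)$ under $v_1\otimes v_2$ are denoted
by $L\psi(x,v_1,v_2)$ and $h(x,v_1,v_2)$. Set
\[
F[\psi](x)\df\min_{v_2\in V_2}\,\max_{v_1\in V_1}\,
\bigl[L\psi(x,v_1,v_2)+h(x,v_1,v_2)\bigr]\,,\qquad
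\cM\psi\df\max_{u\in U}L^u\psi\,.
\]
The minimum and the maximum commute by the minimax theorem, and
\begin{equation}\label{E-sub}
F[\psi+q]\le F[\psi]+\cM q\,,\qquad F[\psi-q]\ge F[\psi]-\cM q\,.
\end{equation}
By the \emph{drift control model} we mean the model of \cite{ABK}, in which
$\Bar\sigma$ does not depend on $u$, and $\Bar h$ is nonnegative and locally
Lipschitz in $x$, uniformly in $u$.

A continuous function on $\Rd$ is \emph{inf-compact} if it tends to $+\infty$ at
infinity.
For functions of $x$, the symbols $O$ and $o$ refer to $\|x\|\to\infty$,
uniformly in $u$.
We put $\|\psi\|_{\cW}\df\sup_{\Rd}|\psi|/\cW$ for a positive weight $\cW$.
Balls are centered at the origin, and $B_R$ is the open ball of radius $R$.

Solutions, subsolutions and supersolutions are continuous and are understood in
the viscosity sense.
We use the following standard facts about the equations $F[\psi]=\lambda$ and
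$\partial_t\psi=F[\psi]-\lambda$, which are locally uniformly elliptic and
parabolic.
\begin{itemize}
\item[(P1)]
The comparison principle holds in bounded open sets and in cylinders over them.
The Dirichlet problem with continuous data is uniquely solvable in balls and in
cylinders over balls, and the solution depends continuously on $\lambda$
\cite{CIL,IL}.
\item[(P2)]
The difference $z$ of two solutions of the parabolic equation satisfies
$-\cM(-z)\le\partial_tz\le\cM z$.
This follows from the doubling of variables in \cite[Section~8]{CIL}, since a
difference of two minimax values is at most the maximum of the differences.
\item[(P3)]
The Krylov--Safonov estimates hold \cite{KS,Wang,CKS}.
In particular, let $D$ be a ball and $D'$ the ball of twice its radius.
If $z\ge0$ and $-\cM(-z)-M\le\partial_tz\le\cM z+M$ in $(0,1]\times D'$, then
$\sup_Dz(\frac12,\cdot)\le C_D\bigl(\inf_Dz(1,\cdot)+M\bigr)$.
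Also, a locally bounded sequence of solutions, with bounded $\lambda$, has a
subsequence that converges locally uniformly to a solution.
The convergence holds up to $t=0$ if the initial data converge locally uniformly.
\end{itemize}

\subsection{Zero-sum ergodic game}
Player~1 maximizes, and Player~2 minimizes, the long run average of
$\Exp_x\bigl[h(X(t),v_1(t),v_2(t))\bigr]$. The associated Isaacs equation is
\begin{equation}\label{E-Isaacs}
F[\varphi^*]=\beta\quad\text{in }\Rd\,,\qquad\varphi^*(0)=0\,.
\end{equation}
A \emph{modulus} is a concave, increasing and unbounded function
$\omega\colon[0,\infty)\to[0,\infty)$.
It is subadditive, and $\omega(r)/r$ is nonincreasing.

\smallskip
\noindent\emph{Assumptions on Stability:}
The two conditions used in \cite{ABK} are as follows.
In both, $\Bar h\ge0$, the function $\cV\in C^2(\Rd)$ is inf-compact with
$\cV\ge1$, and $k_0$, $k_1$ are positive constants.
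\begin{itemize}
\item[(A3)]
$\cM\cV\le k_0-2k_1\cV$, and $\Bar h=O(\cV)$.
\item[(A3$'$)]
$\cM\cV\le k_0-g$ for an inf-compact $g\ge1$, and $\Bar h=o(g)$.
\end{itemize}
There, \eqref{E-Isaacs} is solved under (A3$'$), while convergence of the
iteration requires (A3). Our hypothesis concerns a given solution
$(\beta,\varphi^*)$ of \eqref{E-Isaacs}.
\begin{itemize}
\item[(S)]
There are an inf-compact $\cW\ge1$, a modulus $\omega$ and a constant $k\ge0$ such
that, for all $\theta\in[0,1]$,
\begin{align*}
F[\varphi^*+\theta\cW]&\le\beta+\theta\bigl(k-\omega(\cW)\bigr)\,,\\
F[\varphi^*-\theta\cW]&\ge\beta-\theta\bigl(k-\omega(\cW)\bigr)\,.
\end{align*}
\end{itemize}

If $g\ge1$ and $\cV\ge1$ are inf-compact, then $\omega(\cV)\le g$ for some modulus
$\omega$, because $r\mapsto\inf_{\{\cV\ge r\}}g$ increases to infinity.
Hence, by \eqref{E-sub}, the inequality $\cM\cV\le k_0-g$ implies (S) with
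$\cW=\cV$, for every solution of \eqref{E-Isaacs}.

Much less is needed, however. Suppose that $\varphi^*$ and $\cW$ are $C^2$, and
that $(v_1^*(x),v_2^*(x))$ is a saddle point in \eqref{E-Isaacs}.
Inserting $v_2^*$ in the first inequality and $v_1^*$ in the second, we see that
(S) holds if
\[
L\cW(x,v_1,v_2)\le k-\omega\bigl(\cW(x)\bigr)
+\bigl|L\varphi^*(x,v_1,v_2)+h(x,v_1,v_2)-\beta\bigr|
\]
whenever $v_1=v_1^*(x)$ or $v_2=v_2^*(x)$.
Thus only unilateral deviations matter, and these may be destabilizing to the
extent that the deviating player loses by them.

\begin{example}\label{Ex2.1}
Let $d=1$, $U_i=[-1,1]$, $\Bar\sigma=1$,
$\Bar b=(1+x^-)u_1+(1+x^+)u_2$ and $\Bar h=x$.
The payoff is unbounded in both directions, and $X$ is transient under $u=(1,1)$.
Here $F[\psi]=\frac12\psi''-x|\psi'|+x$, so $\beta=0$ and $\varphi^*(x)=x$ solve
\eqref{E-Isaacs}.
For $\cW=\jx$ and $|\theta|\le1$ we have
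$F[\varphi^*+\theta\cW]=\theta(\frac12\cW''-x\cW')$, and
$\frac12\cW''-x\cW'\le\frac32-\cW$. Hence (S) holds with $\omega(r)=r$.
\end{example}

The next condition involves only the data.
\begin{itemize}
\item[(H)]
$\Bar h\ge0$, and there are inf-compact functions $\cV\in C^2(\Rd)$ and $g$, both
at least $1$, a nonnegative $f\in C^2(\Rd)$, and $k_0>0$ such that
\[
L^u\cV\le k_0-g+\Bar h(\cdot,u)\quad\forall u\in U\,,\qquad\text{and}\qquad
F[f]\le k_0\,.
\]
\end{itemize}
The first inequality holds for uniformly stable dynamics, and also whenever
$\min_u\Bar h$ is inf-compact (take $\cV=1+\log\jx$).
A mixed condition of this kind was introduced for control problems in \cite{ABP}.
The second inequality ensures that Player~2 can keep the average payoff finite.

\begin{theorem}\label{T2.1}
Assume \textup{(H)}. Then \eqref{E-Isaacs} has a solution with
\begin{equation}\label{E-growth}
-o(\cV)\le\varphi^*\le2f+o(\cV)\,.
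\end{equation}
It satisfies \textup{(S)} with $\cW=\varphi^*+\cV+\text{constant}$, and with
$\omega$ a positive multiple of any modulus $\omega_0$ such that
$\omega_0(f+\cV)\le g$.
In the drift control model, $\beta$ is the value of the game, Player~2 has an
optimal stationary Markov strategy, and Player~1 has $\varepsilon$-optimal ones.
\end{theorem}

\begin{proof}
Given a continuous $q\ge0$ that vanishes at infinity, we can choose a modulus
$\chi\in C^2$ such that
\begin{equation}\label{E-chi}
0<\chi'\le1\,,\qquad\lim_{r\to\infty}\chi'(r)=0\,,\qquad
\chi'(\cV)\ge q\ \text{ outside a compact set}.
\end{equation}
It suffices to let $\chi'$ decrease to $0$ slowly enough. Take $q=g^{-1/2}$.
Then $\cV_1\df\chi(\cV)$ and $g_1\df\chi'(\cV)g$ are inf-compact,
$\cV_1=o(\cV)$, and $L^u\cV_1\le k_0-g_1+\Bar h$ by concavity.
Put $f_-\df-\cV_1$ and $f_+\df2f+\cV_1-c$, with $c$ chosen so that
$\min(f_+-f_-)=0$. Then
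\begin{equation}\label{E-fpm}
L^uf_-+\Bar h(\cdot,u)\ge g_1-k_0\quad\forall u\in U\,,\qquad
F[f_+]\le3k_0-g_1\,.
\end{equation}
Fix a closed ball $B$ that contains a zero of $f_+-f_-$, and outside which
$g_1\ge4k_0$.

For large $R$, let $\psi_{R,\lambda}$ solve $F[\psi]=\lambda$ in $B_R$, with
$\psi=f_-$ on $\partial B_R$.
By comparison, $\psi_{R,-k_0}\ge f_-$ and $\psi_{R,3k_0}\le f_+$.
So there is $\beta_R\in[-k_0,3k_0]$ such that $\psi_R\df\psi_{R,\beta_R}$ satisfies
$\min_B(\psi_R-f_-)=0$.
Since $F[f_+]\le\beta_R\le F[f_-]$ outside $B$, comparison in $B_R\setminus B$
gives
\[
f_-\le\psi_R\le f_++\max_B\,(\psi_R-f_+)^+\qquad\text{in }B_R\,.
\]
By the Harnack inequality for $\psi_R-f_-$, the last term is bounded in $R$.
Along a sequence $R\to\infty$, the pair $(\beta_R,\psi_R-\psi_R(0))$ therefore
converges to a solution $(\beta,\varphi^*)$ of \eqref{E-Isaacs} that satisfies
\eqref{E-growth}.

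By \eqref{E-growth}, we can choose the constant in $\cW$ so that $\cW\ge1$, and
then $C^{-1}\cV\le\cW\le C(f+\cV)$ for some $C\ge1$.
For $\psi\in C^2$ and $\theta\in[0,1]$, the first inequality in (H) yields
\begin{equation}\label{E-scale}
\begin{split}
L^u\bigl((1+\theta)\psi+\theta\cV\bigr)+\Bar h
&\le(1+\theta)(L^u\psi+\Bar h)+\theta(k_0-g)\,,\\
L^u\bigl((1-\theta)\psi-\theta\cV\bigr)+\Bar h
&\ge(1-\theta)(L^u\psi+\Bar h)-\theta(k_0-g)\,.
\end{split}
\end{equation}
Taking minimax values, with $\psi$ a test function for $\varphi^*$, we obtain (S)
with $k=|\beta|+k_0$ and $\omega=\omega_0/C$.

In the drift control model, $\varphi^*$ and $\psi_{R,\lambda}$ are $C^2$ by
elliptic regularity.
Let $v_2^*$ be a measurable selector of the outer minimum in \eqref{E-Isaacs}, and
let $\theta\in(0,1]$.
The function $\psi=\varphi^*+\theta\cW$ is bounded below, and by \eqref{E-scale} it
satisfies $L\psi+h\le\beta+\theta k$ under $(v_1,v_2^*)$ for every $v_1$.
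Apply It\^o's formula, with localization, and let $\theta\downarrow0$.
It follows that $v_2^*$ keeps the upper limit of the average payoff at most $\beta$
against every non-anticipative control of Player~1.

Next let $\lambda<\beta$, and choose $R$ with $\beta_R>\lambda$.
Then $\psi_{R,\lambda}\ge\psi_R$, and equality at an interior point would imply
$\lambda\ge\beta_R$. So $z\df\psi_{R,\lambda}-f_-$ is positive on $B$.
Let $\zeta$ be smooth and convex, with $\zeta=0$ near $0$, $0\le\zeta'\le1$, and
$\zeta'(z)=1$ on $B$.
Define $\psi\df f_-+\zeta(z)$ in $B_R$ and $\psi\df f_-$ elsewhere.
This function is $C^2$ and bounded above, and in $B_R$
\[
L\psi+h\ge\zeta'(z)\,(L\psi_{R,\lambda}+h)+\bigl(1-\zeta'(z)\bigr)(Lf_-+h)\,.
\]
By \eqref{E-fpm}, $Lf_-+h\ge3k_0>\lambda$ outside $B$.
Hence $F[\psi]\ge\lambda$ in $\Rd$.
By It\^o's formula, a selector of the outer maximum in the max-min form of
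$F[\psi]$ keeps the lower limit of the average payoff at least $\lambda$.
\end{proof}

\section{Relative Value Iteration}

Fix a solution $(\beta,\varphi^*)$ of \eqref{E-Isaacs} that satisfies (S).
The relative value iteration and the value iteration are the Cauchy problems
\begin{alignat}{2}
\partial_t\varphi&=F[\varphi]-\varphi(t,0)\,,\qquad
&\varphi(0,\cdot)&=\varphi_0\,,\label{E-RVI}\\
\partial_t\vi&=F[\vi]-\beta\,,&\vi(0,\cdot)&=\varphi_0\,.\label{E-VI}
\end{alignat}
As in \cite[Lemma~3.3]{ABK}, their solutions correspond to each other through
\[
\varphi(t,x)=\vi(t,x)+\int_0^t\E^{s-t}\bigl(\beta-\vi(s,0)\bigr)\,\D s\,.
\]
Let $\varPhi\df\vi-\varphi^*$ and $\varPhi_0\df\varphi_0-\varphi^*$.
For any constant $c$ we then have
\begin{multline}\label{E-error}
\varphi(t,x)-\varphi^*(x)-\beta\\
=\bigl(\varPhi(t,x)-c\bigr)
-\int_0^t\E^{s-t}\bigl(\varPhi(s,0)-c\bigr)\,\D s+\E^{-t}(c-\beta)\,.
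\end{multline}
We consider continuous initial conditions such that
\begin{equation}\label{E-data}
|\varphi_0-\varphi^*|\le\cW+N\qquad\text{for some }N\ge0\,.
\end{equation}
Since the domain is unbounded, a class of solutions has to be specified.

\begin{definition}
A solution of \eqref{E-VI} is \emph{tame} if
$\sup_{t\le T}|\varPhi(t,\cdot)|=o(\cW)$ for each $T$.
It is \emph{proper} if it is the locally uniform limit in $[0,\infty)\times\Rd$ of
tame solutions $\vi_n$, whose initial conditions satisfy
$|\vi_n(0,\cdot)-\varphi^*|\le|\varPhi_0|$.
The same terms apply to the corresponding solution of \eqref{E-RVI}.
\end{definition}

\begin{lemma}\label{L3.1}
Assume \textup{(S)} and \eqref{E-data}. Then a proper solution exists.
Every proper solution satisfies $|\varPhi(t,\cdot)|\le\cW+N+kt$, and is tame if
$\varPhi_0=o(\cW)$.
If $Y\in C^2(\Rd)$ is positive and $\cM Y\le CY$, then two solutions of
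\eqref{E-VI} coincide whenever their difference is $o(Y)$ uniformly on bounded
time intervals.
\end{lemma}

\begin{proof}
Suppose that $|\varPhi_0|\le\theta\cW+M$ with $\theta\in(0,1]$.
By (S), the functions $\varphi^*\pm(\theta\cW+M+kt)$ are a supersolution and a
subsolution.
Comparison in large cylinders gives $|\varPhi|\le\theta\cW+M+kt$ for tame
solutions, hence also for proper ones. This proves the second assertion.

For existence, multiply $\varPhi_0$ by a cutoff function equal to $1$ on $B_n$, and
solve the equation in $(0,\infty)\times B_R$ with this initial error and with
lateral data $\varphi^*$.
The error is bounded independently of $R$, so letting $R\to\infty$ along a
subsequence we obtain a tame solution $\vi_n$.
By the preceding bound and (P3), a subsequence of $\vi_n$ converges to a solution
of \eqref{E-VI}.

For uniqueness, note that adding $\varepsilon\E^{Ct}Y$ to a solution gives a
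supersolution. Apply (P1) and let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
If $\cW$ has polynomial growth, we may take for $Y$ a large power of $\jx$.
The proper solution is then the only solution whose error has polynomial growth,
locally uniformly in time.
It is also unique if $\cW\in C^2(\Rd)$, $\cM\cW$ is bounded above and
$\varPhi_0=o(\cW)$.
\end{remark}

We now fix some constants. Let $A\df k+2$.
Choose $\xi\in C^2(\Rd)$ and a closed ball $D$ such that
\begin{equation}\label{E-xi}
\begin{gathered}
0\le\xi\le2A\,,\qquad|L^u\xi|\le1\quad\forall u\in U\,,\\
\xi=0\ \text{ on }\{\omega(\cW)\le16A\}\,,\qquad\xi=2A\ \text{ outside }D\,.
\end{gathered}
\end{equation}
By (A1), we may take $\xi=2A\,\zeta(n^{-1}\log\jx)$ with $n$ large, where $\zeta$
increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$.

Let $D'$ be the closed ball of twice the radius of $D$.
There is $\mu\in(0,1)$, independent of $s\ge0$ and of the solution, such that
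\begin{equation}\label{E-osc}
\osc_D\varPhi(s+1,\cdot)\le(1-\mu)\osc_{[s,s+1]\times D'}\varPhi\,.
\end{equation}
Indeed, by (P2) we can apply the Harnack inequality to $\varPhi-\inf\varPhi$ and to
$\sup\varPhi-\varPhi$ in this cylinder.
Evaluating both at $(s+\frac12,0)$ and adding gives \eqref{E-osc}. Set
\[
C_0\df2+\max_{D'}\cW\,,\qquad K_0\df(C_0+2A)/\mu\,.
\]

Our barriers lose a fixed amount inside $D$ during one unit of time, and gain the
same amount outside $D$.
The next lemma removes the loss by changing the additive constant.

\begin{lemma}\label{L3.2}
Let $\varOmega\supset D'$, $\delta>0$, $M\ge K_0\delta$, and let
$Q\colon[0,1]\times\varOmega\to\mathbb{R}$ satisfy $M\le Q\le M+C_0\delta$ on
$[0,1]\times D'$. Suppose that
\[
|\varPhi(s+t,x)-c|\le Q(t,x)+\delta t\bigl(A-\xi(x)\bigr)
\qquad\text{on }[0,1]\times\varOmega\,.
\]
Then there is $c'$ such that $|c'-c|\le A\delta$ and
$|\varPhi(s+1,\cdot)-c'|\le Q(1,\cdot)$ on $\varOmega$.
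\end{lemma}

\begin{proof}
Write $z\df\varPhi(s+1,\cdot)-c$.
On $\varOmega\setminus D$ we have $|z|\le Q(1,\cdot)-A\delta$, so the conclusion
holds there for every $c'$ with $|c'-c|\le A\delta$. By \eqref{E-osc},
\[
\osc_Dz\le2(1-\mu)M+2(C_0+A)\delta\le2M-2A\delta\,.
\]
If $|z|\le M$ on $D$, take $c'=c$.
If $\max_Dz>M$, then $z\ge-M+2A\delta$ on $D$.
Thus $-M\le z-A\delta\le Q(1,\cdot)$ on $D$, and we take $c'=c+A\delta$.
If $\min_Dz<-M$, we take $c'=c-A\delta$ for the same reason.
\end{proof}

Let $G_t$ be the flow on $(0,\infty)$ defined by
$\partial_tG_t(r)=\omega(G_t(r))$ and $G_0(r)=r$, and put
\[
\varrho(t)\df\sup_{x\in\Rd}\;
\frac{|\varphi_0(x)-\varphi^*(x)|}{G_t\bigl(\cW(x)\bigr)}\,.
\]
This nonincreasing function governs the convergence.

\begin{theorem}\label{T3.1}
Assume \textup{(A1), (A2), (S)} and \eqref{E-data}.
There are positive constants $C$ and $\nu$, which depend on $\varphi_0$ only
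through $N$, such that every proper solution satisfies
\begin{equation}\label{E-main}
\|\varphi(t,\cdot)-\varphi^*-\beta\|_{\cW}\le C\varrho(\nu t)+|\beta|\,\E^{-t}
\qquad\forall t>0\,.
\end{equation}
If $\varrho$ is integrable, then there is also a constant $c_\infty$ such that
\begin{equation}\label{E-mainVI}
\|\vi(t,\cdot)-\varphi^*-c_\infty\|_{\cW}
\le C\int_{t-1}^\infty\varrho(\nu s)\,\D s\qquad\forall t\ge1\,.
\end{equation}
Moreover, with $c$ denoting a positive constant:
\begin{itemize}
\item[(i)]
if $\varPhi_0=o(\cW)$, then $\varrho(t)\to0$;
\item[(ii)]
if $\omega(r)=cr$, then $\varrho(t)\le(1+N)\E^{-ct}$;
\item[(iii)]
if $\omega(r)=cr^\alpha$ and $\varPhi_0=O(\cW^\eta)$, where $0<\alpha<1$ and
$0\le\eta<1$, then $\varrho(t)=O\bigl(t^{-\frac{1-\eta}{1-\alpha}}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) follows from $G_t(r)\ge r+\omega(1)t$ for $r\ge1$, and (ii) from
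$G_t(r)=\E^{ct}r$.
In (iii) we have $G_t(r)^{1-\alpha}=r^{1-\alpha}+c(1-\alpha)t$, and we use
$r^\eta\le G_t(r)^\eta$.

Choose $K\ge\max\{N,2K_0\}$ with $\omega(K)\ge16A$, and set $\nu\df1/\omega(K)$.
Then $K\ge2$ and $\nu\le\frac12$.
Fix $T>0$ and a number $\rho>\varrho(\nu T)$, and let $n\df\lceil T\rceil$.
We first consider a tame solution.

\smallskip
\noindent\emph{Step 1: the envelopes.}
With $\omega'$ the right derivative of $\omega$, we have
\[
\partial_rG_t(r)=\frac{\omega(G_t(r))}{\omega(r)}
=\exp\int_0^t\omega'\bigl(G_s(r)\bigr)\,\D s\,.
\]
So $G_t$ is concave, and $r\,\partial_rG_t(r)\le G_t(r)$.
For $r\ge K$ we have $\nu\omega(r)\le r/K\le r/2$, and therefore
$G_{\nu s}(r)\le\E^{s/2}r$.
Let $P_s(r)\df\rho\,G_{\nu s}(r)$ for $r\ge K$ and $s\ge0$, and let a prime denote
$\partial_r$.
The function $\omega(r)P_s'(r)=\rho\,\omega(G_{\nu s}(r))$ is nondecreasing in $r$
and $s$, and
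\begin{equation}\label{E-P}
\partial_sP_s=\nu\omega P_s'\,,\qquad P_{s+1}'\le2P_s'\,,\qquad
rP_s'(r)\le P_s(r)\le\rho\,\E^{s/2}r\,.
\end{equation}

The slope of $P_s$ may exceed $1$, whereas (S) only allows $\theta\le1$.
For $0\le j<n$, $t\in[0,1]$ and $r\ge K$ we therefore define
$\delta_j\df\min\{1,P'_{n-j}(K)\}$ and
\[
Q_j(t,r)\df
\begin{cases}
\min\{r,P_{n-j-t}(r)\}&\text{if }P'_{n-j}(K)>1\,,\\[2pt]
P_{n-j-t}(r)&\text{otherwise}.
\end{cases}
\]
If the second case occurs for $j$, it occurs for $j+1$.
Hence $Q_j(1,\cdot)\le Q_{j+1}(0,\cdot)$.

At each point $(t,r)$, one of the functions in the definition of $Q_j$ agrees with
$Q_j$. We call it an active branch.
It majorizes $Q_j$, is $C^1$, and is concave in $r$.
Its slope $\theta$ and its time derivative $\tau$ at $(t,r)$ satisfy
\begin{equation}\label{E-branch}
\begin{gathered}
0<\theta\le\delta_j\,,\qquad
\theta\,\omega(r)\ge\tfrac12\delta_j\,\omega(K)\,,\\
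r\theta\le Q_j(t,r)\,,\qquad-\nu\theta\,\omega(r)\le\tau\le0\,.
\end{gathered}
\end{equation}
This is clear for the linear branch, since then $\theta=\delta_j=1$.
For the other branch, $\theta\le P_{n-j-t}(r)/r\le1$ in the first case, and
$\theta\le P'_{n-j}(K)$ in the second. In both cases
\[
\theta\,\omega(r)\ge P'_{n-j-t}(K)\,\omega(K)
\ge\tfrac12P'_{n-j}(K)\,\omega(K)\,,
\]
and the remaining inequalities follow from \eqref{E-P}.

\smallskip
\noindent\emph{Step 2: the barriers.}
Let
\[
Z_j(t,x)\df Q_j\bigl(t,\cW(x)+K\bigr)+\delta_jt\bigl(A-\xi(x)\bigr)\,.
\]
We claim that $\varphi^*+Z_j$ is a supersolution, and $\varphi^*-Z_j$ a
subsolution, of the equation in \eqref{E-VI} on $(0,1)\times\Rd$.

Let a smooth $\zeta$ touch $\varphi^*+Z_j$ from below at $(t_0,x_0)$.
Take an active branch at $(t_0,\cW(x_0)+K)$, with derivatives $\theta$ and $\tau$.
At $(t_0,x_0)$, by \eqref{E-branch} and the subadditivity of $\omega$,
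\[
\partial_t\zeta=\tau+\delta_j(A-\xi)
\ge-\theta\bigl(\tfrac12\omega(\cW)+1\bigr)+\delta_j(A-\xi)\,.
\]
The branch lies below its tangent line, so
$\varphi^*+\theta\cW-\delta_jt_0\xi-\zeta(t_0,\cdot)$ has a local minimum at $x_0$.
By (S), \eqref{E-sub} and \eqref{E-xi}, we get
$F[\zeta]-\beta\le\theta(k-\omega(\cW))+\delta_j$ there.
Since $\theta\le\delta_j$ and $A=k+2$, it follows that
\[
\partial_t\zeta-F[\zeta]+\beta\ge\tfrac12\theta\,\omega(\cW)-\delta_j\xi
\qquad\text{at }(t_0,x_0)\,.
\]
The right hand side is nonnegative if $\xi(x_0)=0$.
Otherwise $\omega(\cW(x_0))\ge16A$, and \eqref{E-branch} gives
\[
\theta\,\omega(\cW)\ge\frac{\delta_j}{2}\,
\frac{\omega(K)\,\omega(\cW)}{\omega(K)+\omega(\cW)}
\ge4A\delta_j\ge2\delta_j\xi\,.
\]
This proves the supersolution property.
The subsolution property follows by reversing signs and using the second
inequality in (S).

\smallskip
\noindent\emph{Step 3: the induction.}
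We construct $c_0=0,c_1,\dotsc,c_n$ such that, for $0\le j<n$,
\begin{equation}\label{E-ind}
|\varPhi(j+t,x)-c_j|\le Z_j(t,x)\ \text{ on }[0,1]\times\Rd\,,\qquad
|c_{j+1}-c_j|\le A\delta_j\,.
\end{equation}
By \eqref{E-data} and the choice of $\rho$, we have
$|\varPhi_0|\le Z_0(0,\cdot)$.
Suppose that $|\varPhi(j,\cdot)-c_j|\le Z_j(0,\cdot)$.
Since $Z_j\ge\min\{1,\rho\}\cW-A$ and the solution is tame, Step~2 and comparison
in large cylinders give the first part of \eqref{E-ind}.
Put $M\df Q_j(1,K)$. By \eqref{E-branch}, we have
$M\ge K\delta_j/2\ge K_0\delta_j$ and
\[
M\le Q_j(t,\cW+K)\le M+\delta_j(1+\cW)\,.
\]
Lemma~\ref{L3.2} now provides $c_{j+1}$ with $|c_{j+1}-c_j|\le A\delta_j$ and
\[
|\varPhi(j+1,\cdot)-c_{j+1}|\le Q_j(1,\cW+K)\,.
\]
If $j+1<n$, the right hand side is at most $Z_{j+1}(0,\cdot)$, and the induction
continues.

\smallskip
\noindent\emph{Step 4: conclusion.}
By \eqref{E-P}, we have $\delta_j\le\rho\,\E^{(n-j)/2}$ and
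$Z_j\le\rho\,\E^{(n-j)/2}(\cW+K+A)$.
Summing the increments in \eqref{E-ind}, we obtain $|c_n|\le C\rho\,\E^{T/2}$ and
\[
|\varPhi(s,x)-c_n|\le C\rho\,\E^{(T-s)/2}\,\cW(x)\,,\qquad0\le s\le T\,.
\]
Insert these bounds in \eqref{E-error} with $c=c_n$, and let
$\rho\downarrow\varrho(\nu T)$. This gives \eqref{E-main} at time $T$.
We also obtain, for $T\ge1$,
\begin{equation}\label{E-incr}
|\varPhi(T,x)-\varPhi(s,0)|\le C\varrho(\nu T)\,\cW(x)\,,\qquad T-1\le s\le T\,.
\end{equation}
Neither $N$ nor $\varrho$ increases when $|\varPhi_0|$ is decreased, so
\eqref{E-main} and \eqref{E-incr} pass to proper solutions.
If $\varrho$ is integrable, then \eqref{E-incr} shows that $\varPhi(t,0)$ has a
limit $c_\infty$, and summation over $T=t,t+1,\dotsc$ gives \eqref{E-mainVI}.
\end{proof}

In Example~\ref{Ex2.1}, for instance, both iterations converge exponentially from
every bounded continuous $\varphi_0$.

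When $\omega$ is sublinear and $|\varPhi_0|$ is comparable to $\cW$, the function
$\varrho$ does not tend to zero.
This case matters under (H), where $\varphi^*$ may be comparable to $\cW$, so that
it includes $\varphi_0=0$.
We can still obtain a rate if no action moves the state outward much faster than
(S) moves it inward.
The proof is an iteration over scales, modeled on the usual proof of H\"older
estimates by decay of oscillation.

\begin{theorem}\label{T3.2}
Assume \textup{(A1), (A2), (S)} and \eqref{E-data}.
Suppose that for some $Y\in C^2(\Rd)$ and $C_1\ge1$,
\begin{equation}\label{E-Y}
\cW^2\le Y\le C_1\cW^2\,,\qquad\cM Y\le C_1\cW\,\omega(\cW)\,.
\end{equation}
Then the proper solution is unique, and there are a constant $C$ and an exponent
$\gamma>0$, the latter depending only on $C_1$, such that
\[
\|\varphi(t,\cdot)-\varphi^*-\beta\|_{\cW^2}\le C(1+t)^{-\gamma}
\qquad\forall t\ge0\,.
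\]
\end{theorem}

\begin{proof}
Since $\cM Y\le C_1\omega(1)Y$, uniqueness follows from Lemma~\ref{L3.1}.
The constants below depend on $\varphi_0$ only through $N$, so we may assume that
the solution is tame. Set
\[
K\df N+2(K_0+A+1)\,,\qquad\varepsilon\df\frac1{2+4C_1}\,,\qquad
q\df\frac1{4C_1}\,.
\]
Let $\mathsf P(R,\theta,J)$ be the following statement: for each integer $j\ge J$
there is $c_j$ such that
\[
|\varPhi-c_j|\le\theta(\cW+K)\qquad\text{on }[j,j+1]\times\{\cW\le R\}\,.
\]
By (S) and \eqref{E-xi}, the functions
$\varphi^*\pm\bigl(\cW+K-A+t(A-\xi)\bigr)$ are a supersolution and a subsolution for
$t\in(0,1)$.
Alternating comparison and Lemma~\ref{L3.2}, with $\delta=1$ and $Q=\cW+K-A$, we
obtain $\mathsf P(\infty,1,0)$, with $|c_j|\le Aj$.

Let $R_0\ge K+1$ be so large that $\cW<R_0$ and $2\varepsilon Y\le R_0$ on $D'$, and
$\varepsilon R_0\ge2K+2\cW(0)+A+2$.
We claim that, for $R\ge R_0$, $\theta\in(0,1]$ and integer $J\ge0$,
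\begin{equation}\label{E-improve}
\mathsf P(R,\theta,J)\quad\Longrightarrow\quad
\mathsf P\bigl(qR,\,(1-\tfrac\varepsilon2)\theta,\,J+\lceil R+K\rceil\bigr)\,.
\end{equation}
Let $c_j$ be given by $\mathsf P(R,\theta,J)$.
For $j\ge J$ define $\ell_j\df\max\{R+K+J-j,\,K_0+1\}$ and
\[
Q_j\df\theta\Bigl((1-\varepsilon)\cW+\frac{2\varepsilon}{R}\,Y+\ell_j-t\Bigr)\,,
\qquad Z_j\df Q_j+\theta t(A-\xi)\,.
\]
In $(0,1)\times\{\cW<R\}$, by (S), \eqref{E-sub}, \eqref{E-xi} and \eqref{E-Y},
\begin{align*}
\pm\bigl(F[\varphi^*\pm Z_j]-\beta\bigr)
&\le\theta\bigl(k+1-(1-\varepsilon-2\varepsilon C_1)\,\omega(\cW)\bigr)\\
&=\theta\bigl(k+1-\tfrac12\omega(\cW)\bigr)\le\theta(k+1-\xi)=\partial_tZ_j\,.
\end{align*}
So $\varphi^*\pm Z_j$ are a supersolution and a subsolution there.

We show by induction that there are constants $c_j'$ with
$|\varPhi(j,\cdot)-c_j'|\le Q_j(0,\cdot)$ on $\{\cW\le R\}$.
For $j=J$ take $c_J'=c_J$.
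Given $c_j'$, evaluation at $(j,0)$ shows that
$|c_j-c_j'|\le\theta(2\cW(0)+K+1+\ell_j)$.
Hence, on $[0,1]\times\{\cW=R\}$,
\begin{align*}
|\varPhi(j+t,x)-c_j'|&\le\theta\bigl(R+2K+2\cW(0)+1+\ell_j\bigr)\\
&\le\theta\bigl((1+\varepsilon)R+\ell_j-1-A\bigr)\le Z_j(t,x)\,.
\end{align*}
By comparison, $|\varPhi(j+t,x)-c_j'|\le Z_j(t,x)$ on $[0,1]\times\{\cW\le R\}$.
Lemma~\ref{L3.2}, with $\delta=\theta$ and $M=\theta(\ell_j-1)$, then provides
$c_{j+1}'$, because $Q_j(1,\cdot)\le Q_{j+1}(0,\cdot)$.

For $j\ge J+R+K$ we have $\ell_j=K_0+1$.
On $\{\cW\le qR\}$ we have $2\varepsilon Y/R\le\varepsilon\cW/2$, and thus
\[
Z_j\le\theta\bigl((1-\tfrac\varepsilon2)\cW+K_0+1+A\bigr)
\le(1-\tfrac\varepsilon2)\,\theta\,(\cW+K)\,.
\]
This proves \eqref{E-improve}.

Now let $T$ be large and $R=T/8$.
Starting from $\mathsf P(R,1,0)$, apply \eqref{E-improve} $i$ times, where $i$ is
the largest integer with $q^iR\ge\sqrt R$.
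The total waiting time is at most $2R/(1-q)\le T/3$, and
\[
(1-\tfrac\varepsilon2)^i\le CT^{-\gamma}\,,\qquad
\gamma\df\frac{\log(1-\varepsilon/2)}{2\log q}\in(0,\tfrac12)\,.
\]
It follows that
\[
|\varPhi(T,x)-\varPhi(s,0)|\le CT^{-\gamma}\bigl(\cW(x)+T-s\bigr)
\]
if $\cW(x)\le\sqrt R$ and $T/2\le s\le T$.
For the remaining $x$ and $s$ we use $\mathsf P(\infty,1,0)$.
It gives $|\varPhi(s,0)|\le C(1+s)$ for all $s$, and
\[
|\varPhi(T,x)-\varPhi(T,0)|\le C\cW(x)\le CR^{-1/2}\,\cW(x)^2
\qquad\text{if }\cW(x)>\sqrt R\,.
\]
The estimate now follows from \eqref{E-error} with $c=\varPhi(T,0)$.
For bounded $T$ it follows from $\mathsf P(\infty,1,0)$ alone.
\end{proof}

We apply these theorems first to uniformly stable games.

\begin{corollary}\label{C3.1}
Let $\cV\in C^2(\Rd)$ be inf-compact, $\cV\ge1$, and $\Bar h\ge0$.
In each case below, \eqref{E-Isaacs} has a solution with the stated growth, and the
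conclusion holds for every such solution and for proper solutions of
\eqref{E-RVI} and \eqref{E-VI}.
\begin{itemize}
\item[(a)]
Assume \textup{(A3)}, and let $\varphi^*,\varphi_0=O(\cV)$.
Then $\varphi(t,\cdot)\to\varphi^*+\beta$ and
$\vi(t,\cdot)\to\varphi^*+\text{constant}$, exponentially fast in
$\|\cdot\|_{\cV}$.
\item[(b)]
Assume $\cM\cV\le k_0-k_1\cV^\alpha$ and $\Bar h=O(\cV^{\eta+\alpha-1})$, where
$k_0,k_1>0$ and $0<1-\alpha<\eta<1$, and let $\varphi^*,\varphi_0=O(\cV^\eta)$.
Then
\[
\|\varphi(t,\cdot)-\varphi^*-\beta\|_{\cV}
=O\bigl(t^{-\frac{1-\eta}{1-\alpha}}\bigr)\,.
\]
\item[(c)]
Assume \textup{(A3$'$)}, and let $\varphi^*,\varphi_0=o(\cV)$.
Then $\|\varphi(t,\cdot)-\varphi^*-\beta\|_{\cV}\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Existence follows from Theorem~\ref{T2.1}, since (H) holds after increasing $k_0$.
In (a), take for $f$ a multiple of $\cV$.
In (b), concavity gives $\cM(\cV^\eta)\le k_0-\eta k_1\cV^{\eta+\alpha-1}$, so (H)
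holds with $\cV^\eta$ in place of $\cV$ and with $f$ a multiple of $\cV^\eta$.
In (c), take $f=\chi(\cV)=o(\cV)$, with $\chi$ as in \eqref{E-chi} for
$q=\max_u\Bar h/g$.

Now apply Theorem~\ref{T3.1}. In (b) and (c) we take $\cW=\cV$.
In (a) we take $\cW=(1+\|\varPhi_0\|_{\cV})\cV$ and $\omega(r)=2k_1r$.
\end{proof}

\begin{remark}
In case (a), a proper solution is $O(\cV)$ on bounded time intervals, which is the
growth class in which \cite{ABK} takes its unique solution.
So (a) adds a rate to \cite[Theorem~3.1]{ABK} and extends it to controlled noise.
Part (c) shows that, for $\varphi_0=o(\cV)$, the relative value iteration converges
under the hypothesis used in \cite[Theorem~2.2]{ABK} to solve the Isaacs equation.
\end{remark}

In the next result the state may be transient under some strategies.
Both parts allow every bounded continuous $\varphi_0$.

\begin{corollary}\label{C3.2}
In each case below, let $(\beta,\varphi^*)$ and $\cW$ be given by
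Theorem~\ref{T2.1}, and let $\varphi$ be a proper solution of \eqref{E-RVI}.
\begin{itemize}
\item[(a)]
Assume \textup{(H)} with $f+\cV=O(g)$, and let $\varphi_0=o(\cV)$.
Then $\varphi(t,\cdot)\to\varphi^*+\beta$ exponentially fast in
$\|\cdot\|_{f+\cV}$.
\item[(b)]
Let $0<p<m$ and $\Bar h\ge0$. Assume that, for positive constants $c$ and $C$,
\[
\jx\|\Bar b\|+\|\Bar\sigma\|^2\le C\jx^{2-p}\,,\qquad
\Bar h\ge c\jx^{m-p}-C\,,
\]
and that $F[f]$ is bounded above for some $f\in C^2(\Rd)$ with
$0\le f\le C\jx^m$.
Then \textup{(H)} holds, and there is $\gamma>0$ such that, for every
$\varphi_0=o(\jx^m)$,
\[
\|\varphi(t,\cdot)-\varphi^*-\beta\|_{\jx^{2m}}=O(t^{-\gamma})\,.
\]
\end{itemize}
\end{corollary}

\begin{proof}
If $\varphi_0=o(\cV)$, then \eqref{E-growth} gives
$|\varPhi_0|\le\varphi^*+o(\cV)$, so \eqref{E-data} holds.
In (a) the modulus can be taken linear, and Theorem~\ref{T3.1} applies.

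In (b) we have $|L^u\jx^l|\le C_l\jx^{l-p}$ for each $l>0$.
So (H) holds with $\cV=1+\varepsilon\jx^m$, for small $\varepsilon>0$, and
$g=1+\frac c2\jx^{m-p}$.
Then $\cW$ is comparable to $\jx^m$, and $\omega(r)$ can be taken to be a multiple
of $r^{1-p/m}$.
A multiple of $\jx^{2m}$ satisfies \eqref{E-Y}, and Theorem~\ref{T3.2} applies.
\end{proof}

For instance, let $\Bar\sigma$ be bounded, let $\Bar b=u_1+u_2$ with $\|u_1\|\le1$
and $\|u_2\|\le2$, and let $\Bar h$ be comparable to $\jx^2$.
Then (b) applies with $p=1$, $m=3$ and $f$ a multiple of $\jx^3$.
If the drift is $\jx(u_1+u_2)$ instead, then (a) applies with $f$, $\cV$ and $g$
comparable to $\jx^2$.
We do not claim that the exponent $\gamma$ in Theorem~\ref{T3.2} or in
Corollary~\ref{C3.2} is optimal.

\section{Sharpness of the Estimates}

In this section, we show that the rate in Theorem~\ref{T3.1}\,(iii) and
Corollary~\ref{C3.1}\,(b) is exact, even at a fixed state.
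Let $d=1$, $U_1=U_2=\{0,1\}$, $\Bar h=0$, $0<\alpha<1$, and
\begin{equation}\label{E-ex}
L^u\psi=\bigl(1+u_1(x^+)^2+u_2(x^-)^2\bigr)\psi''-x\jx^{\alpha-1}\psi'\,.
\end{equation}
Each player controls the noise on one half-line.
Conditions (A1) and (A2) hold, and $\cV=\jx$ satisfies $\cM\cV\le2-\cV^\alpha$.
We take $(\beta,\varphi^*)=(0,0)$ and $\cW=\cV$.

\begin{theorem}\label{T4.1}
For the game \eqref{E-ex}, let $0\le\eta<1$ and $\varphi_0(x)=x\jx^{\eta-1}$.
For each $x\ne0$ there are positive constants $c$ and $C$ such that the proper
solution of \eqref{E-RVI} satisfies
\[
c\,t^{-\frac{1-\eta}{1-\alpha}}\le|\varphi(t,x)-\varphi^*(x)-\beta|
\le C\,t^{-\frac{1-\eta}{1-\alpha}}\qquad\text{for all large }t\,.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{T3.1}.
Since $-\vi(t,-x)$ also solves \eqref{E-VI}, uniqueness shows that $\vi$ is odd
in $x$. Hence $\vi(t,0)=0$ and $\varphi=\vi$.
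For $x>0$ the equation reads $\partial_t\varphi=\max\{L_0\varphi,L_1\varphi\}$, where
$L_i$ is the operator \eqref{E-ex} with $u_1=i$.
Comparison with $-\varepsilon(\cV+2t)$ gives $\varphi\ge0$ for $x\ge0$.

We first use the small noise. Let $R\ge2$, $I\df[R/2,3R/2]$, and
$q(x)\df1-4(x/R-1)^2$.
There are positive constants $c_2$ and $C_2$, independent of $R$, such that
$\varphi_0\ge2c_2R^\eta$ and $|L_0q|\le C_2R^{\alpha-1}$ on $I$.
Thus $2c_2R^\eta(q-C_2R^{\alpha-1}t)$ is a subsolution in $(0,\infty)\times I$ that
lies below $\varphi$ on the parabolic boundary. Therefore
\begin{equation}\label{E-far}
\varphi(t,R)\ge c_2R^\eta\qquad\text{for }\
0\le t\le T_R\df\frac{R^{1-\alpha}}{2C_2}\,.
\end{equation}

Next we use the large noise. The function
\[
S(x)\df\int_0^x\exp\Bigl(\int_0^yz\langle z\rangle^{\alpha-3}\,\D z\Bigr)\,\D y
\]
satisfies $L_1S=0$, and $x\le S(x)\le C_3x$ for $x\ge0$, because $\alpha<1$.
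Also $L_1\sqrt{1+x}\le-\frac18\sqrt{1+x}$ for $x>0$. Hence
\[
c_2R^\eta\Bigl(\frac{S(x)}{S(R)}-\E^{-t/8}\sqrt{1+x}\Bigr)
\]
is a subsolution in $(0,T_R]\times(0,R)$.
By \eqref{E-far} it lies below $\varphi$ on the parabolic boundary.
For fixed $x>0$ and all large $R$ we conclude that
$\varphi(T_R,x)\ge\frac{c_2x}{2C_3}R^{\eta-1}$.
Every large $t$ equals $T_R$ for some $R$, and the lower bound follows.
\end{proof}

\begin{remark}
The proof of \eqref{E-far} also applies when $U_1=U_2=\{0\}$, and it gives
$\|\varphi(T_R,\cdot)\|_{\cV}\ge\frac12c_2R^{\eta-1}$.
So in the weighted norm the rate is already exact within the drift control model.
\end{remark}

Two examples without control account for the restrictions in Section~3.

\begin{example}
Let $L\psi=\psi''-\tanh(x/2)\,\psi'$, $\Bar h=0$, and $(\beta,\varphi^*)=(0,0)$.
Since $L\cosh x=1$, the function $\cV=\cosh x+x^2$ satisfies
$L\cV=3-2x\tanh(x/2)$. Thus (A3$'$) holds, and so does (S) with $\cW=\cV$.
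For $\varepsilon\in(0,1]$, the function $\varepsilon\cosh x$ satisfies
\eqref{E-data} and is a stationary solution of \eqref{E-RVI}.
It is the proper solution, by Lemma~\ref{L3.1} with $Y=\cosh2x$.
Hence \eqref{E-Y} cannot be omitted from Theorem~\ref{T3.2}, and in
Corollary~\ref{C3.1}\,(c) the condition $\varphi_0=o(\cV)$ cannot be relaxed to
$|\varphi_0|\le\varepsilon\cV$.
\end{example}

\begin{example}
Let $L\psi=\psi''-3x\jx^{-2}\psi'$ and $\Bar h=6x^2\jx^{-2}$, so that $\beta=2$ and
$\varphi^*=x^2$.
For $\cV=\jx^3$ we have $L\cV\le6-3\cV^{1/3}$, and (A3$'$) holds.
By Theorem~\ref{T3.1}, the relative value iteration started at $\varphi_0=0$ has
error $O(t^{-1/2})$.
However, the invariant density $\frac12\jx^{-3}$ has no second moment, so
$\vi(t,x)=x^2-\Exp_x[X(t)^2]\to-\infty$.
Thus the convergence of $\vi$ asserted in \cite[Theorem~3.1]{ABK} does not extend
to (A3$'$), although that of $\varphi$ does.
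\end{example}

\end{document}
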